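# ON THE THRESHOLD FOR POLYNOMIAL CONVERGENCE RATES IN RANDOM COEFFICIENT REGRESSION WITH NORMAL AND WEIBULL-TYPE DESIGNS

Claude

*Autonomous unpublished manuscript*

A response is linear in a covariate, with an intercept and a slope that are random and independent of the covariate. We wish to estimate their joint density. Suppose that the tails of the coefficient distribution, of its characteristic function and of the design density decay exponentially, with orders $p$, $q$ and $r$. Under a condition ensuring that the class of coefficient densities is not too small, we show that the minimax mean-squared error decreases polynomially in the sample size $n$ if and only if $1/p+1/q\le 1+1/r$. When the inequality is strict the error is $n^{-1+o(1)}$. If also $1/p+1/q>1$, we find the exact constant in the logarithm of the excess over $n^{-1}$. By contrast, for a Normal design and the three-derivative condition of Beran, Feuerverger and Hall (with a sufficiently large constant), the minimax error is of exact order $(\log n)^{-4}$.

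## 1. Introduction.

Suppose that we observe $n$ independent copies of $(X,Y)$, where $Y=A+BX$ and the unobserved vector $Z=(A,B)$ is independent of $X$. Let $f$ be the density of $Z$, and let $\phi(\xi)$, with $\xi=(u,v)$, be its characteristic function. Put $\Theta=\arctan X$, $R=Y\cos\Theta$ and $d_\theta=(\cos\theta,\sin\theta)$. Then $R=Z\cdot d_\Theta$, and so

$$E(e^{itR}\mid\Theta=\theta)=\phi(td_\theta).\tag{1.1}$$

A case with $X=x$ is thus informative about $\phi$ on the line $v=xu$. If $X$ has light tails, a wedge around the $v$-axis is hardly observed at all.

Beran, Feuerverger and Hall (1996) estimated $f$ by smoothing and inverting (1.1). Their theorems assume that the design has polynomial tails, and that $\phi$ and its first three derivatives decay polynomially. They left optimality open. Their Remark 4.2 states that the rate becomes logarithmic for a Normal design, but suggests, on the evidence of a simulation, that well-behaved characteristic functions may escape this difficulty. We ask whether the logarithmic rate is unavoidable under their condition, and how well $\phi$ must behave for a polynomial rate to be possible.

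Later work falls into two groups. The first treats *heavy-tailed designs*. Hoderlein, Klemelä and Mammen (2010) obtained rates for Cauchy-like tails. For design densities of order $|x|^{-\beta-2}$, $\beta>1$, Holzmann and Meister (2020) found the optimal pointwise rate $n^{-2s/\{(s+2)(\beta+1)\}}$ over a Hölder class of order $s$. The exponent vanishes as the tails become lighter.

The second group treats *restricted or weighted directions*. Hohmann and Holzmann (2016) analysed a Radon transform with an angular weight in white noise, and found logarithmic rates in the limited-angle case. Cholaquidis (2026) gives sharp logarithmic rates for compactly supported laws and designs with an angular gap. Closest to our work is that of Gaillac and Gautier (2022). Using the covariate values in a fixed bounded set, they obtain polynomial and nearly parametric rates over classes defined through the singular functions of a truncated Fourier transform. So fast rates are known to be possible for some very smooth classes. To our knowledge, the boundary of that phenomenon has not been found for a Normal design, nor has the contribution of the extreme design points.

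Suppose that $Z$ has tails of order $\exp(-\lambda|z|^p)$, that $\phi$ decays like $\exp(-\mu|\xi|^q)$, and that the design density decays like $\exp(-\nu|x|^r)$. The uncertainty principle forces $1/p+1/q\ge1$ [cf. Hörmander (1991)]. We show that, for classes that are not too small, polynomial rates are attainable exactly in the band

$$1\le \frac1p+\frac1q\le 1+\frac1r.\tag{1.2}$$

Below the upper edge the rate is nearly parametric. On that edge it is polynomial but not nearly parametric. Above it the rate is slower than every power of $n$. The width of the band is due to the extreme design points: if $1/p+1/q>1$, no method confined to a fixed interval of covariate values converges polynomially.

Several of our tools are borrowed. Hiding a perturbation in the unobserved wedge is the device of Holzmann and Meister (2020). Our products of sinc functions go back to Ingham (1934), and our way of propagating smallness is in the spirit of Bang (1953). The exact constant comes from a potential problem with an external field [Saff and Totik (1997)]. Batenkov, Demanet and Mhaskar (2019) used such problems to extrapolate entire functions beyond a decaying window. Our field is instead singular at an interior point.

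Section 2 describes the classes and the estimator. Section 3 illustrates the results for a Normal design, and Section 4 states them in general. Proofs are in Section 5.

## 2. Methodology.

**2.1. *Classes of densities.*** For positive constants $p,q,\lambda,\mu,M$, let $\mathscr F$ be the set of densities on $\mathbb R^2$ such that

$$\int \exp(\lambda|z|^p)f(z)\,dz\le M,\qquad |\phi(\xi)|\le M\exp(-\mu|\xi|^q).\tag{2.1}$$

For an integer $m\ge1$ and constants $\alpha_0>2$ and $D>0$, let $\mathscr G$ be the set of densities for which $\phi$ has $m$ continuous derivatives and

$$|(\partial/\partial u)^j(\partial/\partial v)^k\phi(\xi)|\le D(1+|\xi|^2)^{-(\alpha_0+j+k)/2},\qquad j+k\le m.\tag{2.2}$$

With $m=3$ this is condition (4.3) of Beran, Feuerverger and Hall. In either class the densities are uniformly bounded, and we take them to be continuous.

**2.2. *Density estimation.*** Write $N=\log n$. Choose a smallest set $\mathscr N$ of characteristic functions from the class such that every characteristic function in the class is uniformly within $\varepsilon_0$ of one of them. Let $\hat\phi$ minimize

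$$\sum_{j=1}^n\int_{-T}^T|e^{itR_j}-\psi(td_{\Theta_j})|^2\,dt\tag{2.3}$$

over $\psi\in\mathscr N$, and let $\hat f$ be the corresponding density. We take $(\varepsilon_0,T)=(n^{-1/2},N^{2/q})$ for $\mathscr F$, and $(\varepsilon_0,T)=(n^{-1/6},n^{1/12})$ for $\mathscr G$.

This is a least-squares relative of the minimum distance estimator of Beran and Millar (1994). It requires knowledge of the class, but none of the design distribution. Its purpose is to show what is attainable, and we do not claim that it is computationally practical.

## 3. Examples.

Let $X$ be Normal with variance $\sigma^2$. Then $r=2$, and the threshold is $1/p+1/q=3/2$. The table gives some minimax mean-squared errors, under the conditions of Section 4. In each line, $c_n$ is bounded away from $0$ and $\infty$.

| Class | Minimax mean-squared error |
|---|---|
| $\mathscr F$, $p=q=2$ | $n^{-1}\exp(c_nN^{2/3})$ |
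| $\mathscr F$, $p=q=3/2$ | $n^{-1}\exp[\{3+o(1)\}(2\sigma)^{-2/3}(4\lambda\mu)^{-4/9}N^{8/9}]$ |
| $\mathscr F$, $p=1$, $q=2$ | between $n^{-\gamma_1}$ and $n^{-\gamma_2}$, with $0<\gamma_2\le\gamma_1<1$ |
| $\mathscr F$, $p=q=1$ | $\exp(-c_nN^{1/2}\log N)$ |
| $\mathscr F$, $p=1/2$, $q=2$ | $\exp(-c_nN^{1/3})$ |
| $\mathscr G$, $m=3$ | $c_nN^{-4}$ |

Both coefficient distributions simulated by Beran, Feuerverger and Hall, a Normal law and a finite Normal mixture, belong to classes in the first line. The condition in their theorems gives the last line. Note also that if $p\le2/3$, no value of $q$ gives a polynomial rate.

## 4. Theory.

We begin with an informal account of the threshold. Up to an error of about $n^{-1/2}$, a member of $\mathscr F$ is confined to $|z|\le L_n$, and its characteristic function to $|\xi|\le K_n$, where

$$L_n=\{N/(2\lambda)\}^{1/p},\qquad K_n=\{N/(2\mu)\}^{1/q}.$$

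Using design points as large as $x$ inflates the variance by $\exp(\nu x^r)$. It leaves a gap of width $K_n/x$ in the $u$-direction, and filling that gap by analytic continuation costs a factor $\exp(CK_nL_n/x)$. The two exponents balance when both are of order $(K_nL_n)^{r/(r+1)}\asymp N^\omega$, where

$$\omega=\frac{1/p+1/q}{1+1/r}.$$

Whether the cost exceeds the gain of $n=e^N$ therefore depends on whether $\omega$ exceeds 1.

We use two conditions.

**(C1)** $X$ has a density $f_X$ that is bounded away from 0 on compact sets, and $-\log f_X(x)\sim\nu|x|^r$ as $|x|\to\infty$, where $\nu,r>0$.

**(C2)** Either $1/p+1/q>1$, or $1/p+1/q=1$ and $\lambda,\mu$ are less than a positive constant depending only on $p,q$. Moreover, $M$ exceeds a constant depending only on $p,q,\lambda,\mu$.

The constants in (C2) are specified in Step 4 of the proof. The condition is needed only for the lower bounds.

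The loss of an estimator $\hat f$ may be any one of

$$\{\hat f(z_0)-f(z_0)\}^2,\qquad \int_{\mathscr S}(\hat f-f)^2,\qquad \sup_z\{\hat f(z)-f(z)\}^2,$$

where $z_0$ is a fixed point and $\mathscr S$ is a nonempty bounded open set. Let $\mathcal R_n(\mathscr F)$ and $\mathcal R_n(\mathscr G)$ denote the minimax expected losses. The infimum is over all estimators, including those that use $f_X$.

When $\omega>1$, define

$$k_n=\begin{cases}N^{q(1+1/r-1/p)},&p>1,\\ (N^{1/r}\log N)^q,&p=1,\\ N^{1/\{r(1/p+1/q-1)\}},&p<1.\end{cases}$$

In each case $N^c\le k_n\le N^{1-c}$ for some $c>0$ and all large $n$, and

$$k_n^{1/q}\asymp N^{1/r}J_n,\qquad\text{where } J_n=\int_{k_n}^N t^{-1/p}\,dt.\tag{4.1}$$

Finally, put

$$\tau=\frac{2\,\Gamma\{(r+1)/2\}}{\sqrt\pi\,\Gamma(r/2)},\qquad H(K,L)=\Big(1+\frac1r\Big)\Big(\frac{\tau\nu}2\Big)^{1/(r+1)}(KL)^{r/(r+1)}.$$

**THEOREM 4.1.** *Assume (C1) and (C2).*

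(i) *If $\omega<1$, then $\log\{n\mathcal R_n(\mathscr F)\}\asymp N^\omega$.*

(ii) *If $\omega=1$, there are constants $0<\gamma_2\le\gamma_1<1$ such that $n^{-\gamma_1}\le\mathcal R_n(\mathscr F)\le n^{-\gamma_2}$ for large $n$.*

(iii) *If $\omega>1$, then $-\log\mathcal R_n(\mathscr F)\asymp k_n$.*

**THEOREM 4.2.** *Assume (C1), (C2) and $1<1/p+1/q<1+1/r$. Then*

$$\mathcal R_n(\mathscr F)=n^{-1}\exp[\{2+o(1)\}H(K_n,L_n)].$$

*For a Normal design with variance $\sigma^2$, this reads*

$$\mathcal R_n(\mathscr F)=n^{-1}\exp\Big[\{3+o(1)\}\Big(\frac{K_nL_n}{2\sigma}\Big)^{2/3}\Big].$$

**THEOREM 4.3.** *Assume (C1), and that $D$ exceeds a constant depending only on $m$ and $\alpha_0$. Then $\mathcal R_n(\mathscr G)\asymp N^{-2(m+1)/r}$.*

All the upper bounds are attained by the estimator of Section 2.2.

**REMARK 4.1 (Extreme design points).** Assume (C2) and $1/p+1/q>1$, and fix $x_0$. Any estimator that ignores the responses with $|X_j|>x_0$ has maximum risk over $\mathscr F$ at least $\exp(-CN^\gamma)$, for some $\gamma<1$. This is proved at the end of Step 6. In the setting of Theorem 4.2, discarding those cases thus turns a nearly parametric rate into a subpolynomial one, however small their proportion.

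**REMARK 4.2 (Decay of $\phi$ is not enough).** The rate in Theorem 4.3 does not involve $\alpha_0$. Indeed, its lower bound uses only characteristic functions supported in a fixed compact set. Fast rates require control of the tails of $Z$ as well.

**REMARK 4.3 (Remaining constants).** We do not determine the exact exponent when $\omega=1$. Nor do we determine the constants in the exponents when $\omega>1$ or $1/p+1/q=1$.

## 5. Proofs.

We write $C$ and $c$ for positive constants that do not depend on $n$ and may change from line to line. Assertions are for sufficiently large $n$. The Fourier transform of a function or measure $g$, with kernel $e^{i\xi\cdot z}$, is denoted by $\tilde g$.

By (C1), whenever $\nu''<\nu<\nu'$,

$$\min\{1,f_X(x)\}\ge c\exp(-\nu'|x|^r),\qquad E\exp(\nu''|X|^r)<\infty.\tag{5.1}$$

In particular, $x_n=(2N/\nu)^{1/r}$ satisfies $nP(|X|>x_n)\to0$.

**PROOF OF THEOREMS 4.1 AND 4.2.**

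**Step 1: *The least-squares fit.*** Put $\Delta=\hat\phi-\phi$ and

$$\|\Delta\|_X^2=\iint|\Delta(u,v)|^2\min\{1,f_X(v/u)\}\,du\,dv.$$

Let $\ell_\psi=(2T)^{-1}\int_{-T}^T|e^{itR}-\psi(td_\Theta)|^2dt$. By (1.1), the variable $\ell_\psi-\ell_\phi$ has mean

$$I(\psi)=(2T)^{-1}E\int_{-T}^T|(\psi-\phi)(td_\Theta)|^2dt.$$

It is bounded by 4, and its second moment is at most $16I(\psi)$. By Bernstein's inequality, with probability at least $1-n^{-2}$ its sample mean differs from $I(\psi)$ by at most

$$\tfrac12I(\psi)+C(N+\log\#\mathscr N)/n$$

for every $\psi\in\mathscr N$. Comparing $\hat\phi$ with an element of $\mathscr N$ within $\varepsilon_0$ of $\phi$ gives $I(\hat\phi)\le3\varepsilon_0^2+C(N+\log\#\mathscr N)/n$.

The density of $\Theta$ at $\arctan x$ is at least $f_X(x)$. Passing from polar to Cartesian coordinates, we obtain

$$\|\Delta\|_X^2\le CT^2\Big(\varepsilon_0^2+\frac{N+\log\#\mathscr N}{n}\Big)+\int_{|\xi|>T}|\Delta|^2.\tag{5.2}$$

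This holds for either class. The exceptional event contributes only $O(n^{-2})$ to the risk, and we ignore it from now on.

In $\mathscr F$, derivatives of $\phi$ of order $k\ge1$ are bounded by

$$E|Z|^k\le(C_0k^{1/p})^k.\tag{5.3}$$

Hence, on a square of side $cN^{-1/p}$, $\phi$ is within $1/n$ of its Taylor polynomial of degree $\lceil N\rceil$. At most $N^C$ such squares cover $|\xi|\le N^{2/q}$, and outside that disc $|\phi|\le1/n$. Rounding the Taylor coefficients shows that $\log\#\mathscr N\le N^C$. Therefore

$$\|\Delta\|_X^2\le N^C/n.\tag{5.4}$$

**Step 2: *An extremal problem.*** Given $K,L>0$, define

$$w=\Big(\frac{\tau\nu K^r}{2L}\Big)^{1/(r+1)},\qquad G=\frac{Lw}\tau,\qquad Q(u)=\frac\nu2\Big|\frac Ku\Big|^r=G\Big|\frac wu\Big|^r.\tag{5.5}$$

Then $H=H(K,L)=(1+1/r)Lw$.

**LEMMA 5.1.** (a) *If $F$ is entire and $|F(u)|e^{-L|\operatorname{Im}u|}$ is bounded, then*

$$\sup_{u\in\mathbb R}|F(u)|\le e^H\sup_{u\in\mathbb R,\ |u|\ge w}|F(u)|e^{-Q(u)}.$$

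(b) *If $G\ge1$, there is an even signed measure $\rho_*$, supported in $|a|\le L+8/w$ and of total variation at most $CG^5$, such that $\tilde\rho_*(0)=1$ and*

$$0\le\tilde\rho_*(u)\le CG^4\exp[-\{H-Q(u)\}_+],\qquad u\in\mathbb R.$$

*Here $C$ depends only on $r$.*

*Proof.* Let $W$ be the absolute difference of two independent Gamma$(r/2,1)$ variables. Then

$$E\cos(yW)=(1+y^2)^{-r/2},\qquad E\cosh(sW)=(1-s^2)^{-r/2}\quad(0\le s<1).$$

Standard Fourier identities and an integration by parts give

$$Ee^{-W}=\frac1\pi\int(1+y^2)^{-r/2-1}dy=\frac\tau r,\qquad EW=\frac1\pi\int\frac{1-(1+y^2)^{-r/2}}{y^2}\,dy=\tau.$$

Let $\Omega$ be the complex plane slit along $(-\infty,-1]$ and $[1,\infty)$. On $\Omega$, let $s(\zeta)=(1-\zeta^2)^{1/2}$ be the root with positive real part. Define

$$\Psi(s)=E(sW+e^{-sW}),\qquad U(\zeta)=\operatorname{Re}\Psi\{s(\zeta)\}.$$

The function $U$ extends continuously to $\mathbb C$ and is symmetric about both axes. Also $GU(0)=G\tau(1+1/r)=H$. We need four further properties.

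1. On the slits $s=\pm i(\zeta^2-1)^{1/2}$, and so $U(\zeta)=|\zeta|^{-r}$.

2. On the real line, $U(\zeta)\le\min\{U(0),|\zeta|^{-r}\}$. The first bound holds because $\Psi$ increases on $[0,1]$ from $\Psi(0)=1$. For $|\zeta|<1$ the second follows from $t+e^{-t}\le\cosh t$, $t\ge0$.

3. The difference $U(\zeta)-\tau|\operatorname{Im}\zeta|$ is bounded, because $|\operatorname{Im}\zeta|\le\operatorname{Re}s\le1+|\operatorname{Im}\zeta|$.

4. $U$ is Lipschitz and subharmonic on $\mathbb C$. Indeed, $\Psi'(s)=E\{W(1-e^{-sW})\}$ satisfies $|\Psi'(s)|\le C\min(1,|s|)$, while $|s'(\zeta)|\le1+1/|s|$. This gives the Lipschitz property. Next, $U$ is harmonic in $\Omega$. Its derivative along the normal into $\Omega$, on either side of a slit, is $|s'|\operatorname{Re}\Psi'(s)\ge0$. Hence its distributional Laplacian is nonnegative.

To prove (a), note that $F(w\zeta)\exp[-G\Psi\{s(\zeta)\}]$ is analytic in $\Omega$, and bounded there by property 3. By the Phragmén–Lindelöf principle, its modulus is at most its supremum on the slits. Properties 1 and 2 now give (a).

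For (b) we use Theorem 4.4.2 of Hörmander (1990). In one variable it states that, if $\varphi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\varphi}<\infty$, then $\bar\partial g_1=g$ has a solution with

$$\int|g_1|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\le\int|g|^2e^{-\varphi}.$$

Let $\chi$ be smooth, equal to 1 for $|\zeta|\le1/2$ and to 0 for $|\zeta|\ge1$. Take $g=\bar\partial\{\chi(G\zeta)\}$ and $\varphi=G\{U-U(0)\}+2\log|\zeta|$. The right-hand side is then at most $CG^2$.

The function $\Phi=\chi(G\,\cdot)-g_1$ is entire. Since $|\zeta|^{-2}$ is not integrable at 0, we have $g_1(0)=0$, and so $\Phi(0)=1$. Furthermore,

$$\int|\Phi|^2e^{-G\{U-U(0)\}}(1+|\zeta|^2)^{-3}\le CG^2.$$

The mean value inequality on discs of radius $1/G$, with the Lipschitz property of $U$, yields

$$|\Phi(\zeta)|^2\le CG^4(1+|\zeta|)^6e^{G\{U(\zeta)-U(0)\}}.$$

Let $\Phi_1$ be the even part of $\Phi(\zeta)\overline{\Phi(\bar\zeta)}(\sin\zeta/\zeta)^8$. It is entire, of exponential type at most $G\tau+8$, and $\Phi_1(0)=1$. On the real line,

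$$0\le\Phi_1(\zeta)\le CG^4(1+|\zeta|)^{-2}e^{G\{U(\zeta)-U(0)\}}.$$

By the Paley–Wiener theorem, $\Phi_1(u/w)$ is the transform of a real even function supported in $|a|\le L+8/w$. That function is bounded by $CG^4w$. Taking it as the density of $\rho_*$ and using property 2, we obtain (b). □

**Step 3: *Upper bounds.*** Fix $z=(a,b)$. For numbers $1\le K\le N^C$ and $N^{-C}\le w\le N^C$, to be chosen, put

$$F(u)=\frac N{2w}\int_{-w/N}^{w/N}\int_{-K}^K\Delta(u+t,v)\,e^{-iat-ibv}\,dv\,dt.$$

Then $\int F(u)e^{-iau}du=\int_{|v|\le K}\Delta(\xi)e^{-iz\cdot\xi}d\xi$. Fourier inversion and (2.1) give

$$|\hat f(z)-f(z)|\le N^C\Big\{\sup_{\mathbb R}|F|+e^{-\mu K^q}\Big\}+n^{-1}.\tag{5.6}$$

By the Cauchy–Schwarz inequality, (5.1) and (5.4), for any fixed $\nu'>\nu$,

$$|F(u)|\le N^Cn^{-1/2}\exp(\tfrac12\nu'|K/u|^r),\qquad|u|\ge w.\tag{5.7}$$

Also,

$$F(u)=\iint e^{iua'}g(a',b')(\hat f-f)(a',b')\,da'\,db'\tag{5.8}$$

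for a function $g$ with $|g|\le2K$. All these bounds are uniform in $z$.

*Suppose that $\omega\le1$.* Take $L=L_n$ and $K=\kappa K_n$, with $0<\kappa\le1$. Define $w$ and $H$ as in Step 2, but with $\nu'$ in place of $\nu$. The part of (5.8) with $|a'|>L$ is at most $4KMn^{-1/2}$ on the real line. The remaining part therefore satisfies (5.7), and Lemma 5.1(a) applies to it. By (5.6),

$$\sup|\hat f-f|\le N^C(n^{-1/2}e^H+n^{-\kappa^q/2}).$$

If $\omega<1$, take $\kappa=1$ and let $\nu'\downarrow\nu$. This gives the upper bounds in Theorems 4.1(i) and 4.2. If $\omega=1$, take $\kappa$ so small that $H\le N/4$. This gives the upper bound in (ii).

*Suppose that $\omega>1$.* Take $K=\kappa k_n^{1/q}$ and $w=K(2\nu'/N)^{1/r}$, so that $w\asymp\kappa J_n$ by (4.1). Put $F_0=F/(4K)$. By (5.7), (5.8) and (5.3),

$$|F_0(u)|\le n^{-1/5}\quad(|u|\ge w),\qquad \sup_{\mathbb R}|F_0^{(k)}|\le(C_0k^{1/p})^k.$$

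We claim that, with $c_0=e^{-7}/(2C_0)$,

$$|F_0|\le e^{-6k}\text{ on }[u_0,\infty)\quad\Longrightarrow\quad|F_0|\le e^{-3k}\text{ on }[u_0-c_0k^{1-1/p},\infty).\tag{5.9}$$

To see this, put $d=c_0k^{-1/p}$ and interpolate $F_0$ at the nodes $u_0+jd$, $0\le j<k$. A point of $[u_0-kd,u_0]$ is within $2kd$ of every node. At such a point the absolute values of the Lagrange polynomials sum to at most

$$\sum_{j=0}^{k-1}\frac{(2k)^{k-1}}{j!\,(k-1-j)!}\le(4e)^k.$$

The interpolation error is at most $(2kdC_0k^{1/p})^k/k!\le e^{-6k}$. Since $(4e)^k+1\le e^{3k}$, the claim follows.

Start from $u_0=w$, and apply (5.9) with $k$ running downward through the powers of 2 in $[k_n,N/30]$. The endpoint moves a total distance $c_0\sum k^{1-1/p}\ge cJ_n$, which exceeds $w$ if $\kappa$ is small. The negative half-line is treated in the same way. Hence $\sup_{\mathbb R}|F_0|\le e^{-3k_n}$, and (5.6) gives the upper bound in (iii).

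**Step 4: *A family of alternatives.*** If $p',q'>0$ and $1/p'+1/q'\ge1$, there is a nonzero function $g$ on $\mathbb R$ with $|g(a)|\le Ce^{-c|a|^{p'}}$ and $|\tilde g(u)|\le Ce^{-c|u|^{q'}}$ [Gelfand and Shilov (1968), Chapter IV, Sections 6 and 8]. Convolve $|g|^2$ with its reflection and normalize. The result is an even Lipschitz density $h$ with bounds of the same form, and with $h(0)>0$ and $\tilde h\ge0$.

If $1/p+1/q>1$, choose $p'>p$ and $q'>q$. Otherwise take $p'=p$ and $q'=q$. Let $Z'$ have density $h\otimes h$. Then

$$E\exp(\Lambda|Z'|^p)<\infty,\qquad\tilde h(u)\tilde h(v)\le C\exp(-\Lambda|\xi|^q).\tag{5.10}$$

This holds for every $\Lambda$ if $1/p+1/q>1$. In the *boundary case* $1/p+1/q=1$ it holds for some $\Lambda=\Lambda(p,q)>0$, and (C2) is to mean that $2^{4p+3}\lambda\le\Lambda$ and $2^q\mu\le\Lambda$.

We shall use the inequalities $(s+t)^p\le2^p(s^p+t^p)$ and, for any $\beta>1$, $(s+t)^p\le\beta s^p+C_\beta t^p$. Below, $\beta$ denotes an arbitrary number exceeding 1, except in the boundary case, where $\beta=2^{p+q}$.

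Let $f_0$ be the convolution of $h\otimes h$ with the density proportional to $\exp(-2^{p+1}\lambda|z|^p)$. It satisfies (2.1) with some constant $M_0$, and (C2) is to mean that $M\ge M_0+1$. Since $P(|Z'|\le1)>0$, every one-dimensional projection of $f_0$ has density at least

$$c\exp(-\Lambda_1|y|^p),\qquad\text{where }\Lambda_1=2^{2p+1}\lambda.\tag{5.11}$$

Let $K\to\infty$ with $K\le N^C$, and let $\rho_1,\rho_2$ be even signed measures of total variation at most $N^C$. Let $\rho_0$ put masses $\frac14,\frac12,\frac14$ at $-\pi/K,0,\pi/K$. Write $z_0=(a_0,b_0)$, choosing $z_0\in\mathscr S$ in the case of integrated loss. Define

$$\delta(a,b)=\varepsilon\,(h*\rho_1)(a-a_0)\,(h*\rho_2*\rho_0)(b-b_0)\cos\{K(b-b_0)\}.$$

Let $\bar\delta$ be the same expression with $|\rho_1|,|\rho_2|$ in place of $\rho_1,\rho_2$, and with the cosine omitted. Our two hypotheses are

$$f_\pm=\Big(1-\int\bar\delta\Big)f_0+\bar\delta\pm\delta.\tag{5.12}$$

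We have $|\delta|\le\bar\delta$, and $\int\delta=0$ because $\tilde\rho_0(\pm K)=0$. Moreover,

$$|\tilde\delta(u,v)|\le\varepsilon\sum_\pm|\tilde\rho_1(u)\tilde\rho_2(v\pm K)|\,\tilde h(u)\tilde h(v\pm K),\tag{5.13}$$

and the transform of $\bar\delta$ is bounded by $\varepsilon N^C\tilde h(u)\tilde h(v)$. In view of (5.10), $f_\pm\in\mathscr F$ and $f_\pm\ge f_0/2$ provided that

$$\int\bar\delta(z)e^{\lambda|z|^p}dz\to0,\qquad\varepsilon N^Ce^{\beta\mu K^q}\to0.\tag{5.14}$$

Let $\delta_\theta$ be half the difference between the conditional densities of $R$, given $\Theta=\theta$, under $f_+$ and $f_-$. By (1.1),

$$\|\delta_\theta\|_\infty\le\int|\tilde\delta(td_\theta)|\,dt.\tag{5.15}$$

Suppose that (5.14) holds, that $\delta(z_0)\ge\varepsilon N^{-C}$, and that the total variation distance between the two laws of the sample tends to 0. Since $|\nabla\delta|\le\varepsilon N^C$, we have $\delta\ge\varepsilon N^{-C}$ on a disc of radius $N^{-C}$ about $z_0$. Le Cam's two-point bound [Tsybakov (2009), Chapter 2] then gives, for all three losses,

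$$\mathcal R_n(\mathscr F)\ge\varepsilon^2N^{-C}.\tag{5.16}$$

**Step 5: *Lower bound when $\omega\le1$.*** Put $L=\kappa_1L_n$ and $K=\kappa_2K_n$, for constants $\kappa_1,\kappa_2\in(0,1)$. Use the notation of Step 2, so that $G\asymp H\asymp N^\omega$ and $K/w\asymp N^{\omega/r}$. Fix $\eta\in(0,\frac12]$, taking $\eta=\frac12$ in the boundary case, and put

$$\varepsilon=n^{-1/2}\exp\{(1-\eta)^{r+2}H\}.$$

We first smooth $\rho_*$ slightly, to prevent detection of the perturbation where $f_0$ is small. Let $C_1=2\cdot6^p\Lambda_1$ and $V(u)=C_1(2L|u|/K)^p$. Then $V(w)\asymp N^{1-p\omega/r}$. Since $(1/p+1/q)(1+p/r)>1+1/r$, we have $1-p\omega/r<\omega$, and hence

$$V(w)\log N=o(H).\tag{5.17}$$

For each $j\ge0$ with $u_j=2^jw\le K$, take $2\lceil V(2u_j)\rceil$ copies of the uniform law on $[-e/u_j,e/u_j]$. Let $\rho_{**}$ be the convolution of all these laws. The transform of a copy at level $j$ has modulus at most $1/e$ for $|u|\ge u_j$. Therefore

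$$0\le\tilde\rho_{**}(u)\le\exp\{V(w)-V(u)\},\qquad|u|\le K.\tag{5.18}$$

The support of $\rho_{**}$ has radius at most $C/w+C\sum_jV(u_j)/u_j$, and $1/w=o(L)$. If $p\le1$, the sum is at most $CV(w)w^{-1}\log N$, which is $o(L)$ by (5.17). If $p>1$, it is at most $CL^p/K$. This is $o(L)$ except in the boundary case, where it is an arbitrarily small multiple of $L$ if $\kappa_1$ is small enough, given $\kappa_2$.

Take $\rho_1=\rho_**\rho_{**}$, and let $\rho_2$ be the unit mass at 0. The support of $\rho_1$ lies in $[-L',L']$, where $L'\le3L$, and $L'\sim L$ if $1/p+1/q>1$. It follows that

$$\int\bar\delta(z)e^{\lambda|z|^p}dz\le\varepsilon N^C\exp(\beta\lambda L'^{\,p}).$$

In the setting of Theorem 4.2 we have $\varepsilon=n^{-1/2+o(1)}$, so (5.14) holds for any $\kappa_1,\kappa_2<1$ on taking $\beta$ near 1. In the remaining cases, choose $\kappa_2$ and then $\kappa_1$ small. Then $\varepsilon\le n^{-1/4}$, and (5.14) again holds.

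The function $\tilde h\tilde\rho_1$ is nonnegative, equals 1 at the origin and has Lipschitz constant at most $N^C$. Thus $(h*\rho_1)(0)\ge N^{-C}$, and $\delta(z_0)\ge\varepsilon N^{-C}$.

Next we bound $\|\delta_\theta\|_\infty$, using (5.13) and (5.15). Put $x=\tan\theta$. In each term of (5.13), split the line $(u,v)=td_\theta$ according to whether it is within $\eta K$ of the centre $(0,\mp K)$.

On the near part, $|u|\le K$ and $|t|\ge|v|\ge(1-\eta)K$. Hence

$$Q(u)\le Q_x\equiv\tfrac12\nu(1-\eta)^{-r}|x|^r,\qquad V(u)\ge C_1(L\cos\theta)^p.$$

By (5.10), the far part contributes at most $\varepsilon N^C\exp\{-\frac12\Lambda(\eta K)^q\}$. We may arrange that $\frac12\Lambda(\eta K)^q\ge C_1L^p+H$ by taking $\Lambda$ large. In the boundary case $H=o(N)$, and we take $\kappa_1$ small instead. Lemma 5.1(b), (5.17) and (5.18) now give, uniformly in $\theta$,

$$\|\delta_\theta\|_\infty\le\varepsilon\exp\{o(H)-C_1(L\cos\theta)^p-(H-Q_x)_+\}.\tag{5.19}$$

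Let $\chi^2_\theta$ be the chi-squared divergence between the two conditional laws of $R$. By (5.11) and Hölder's inequality,

$$\chi^2_\theta\le C\int\delta_\theta(y)^2e^{\Lambda_1|y|^p}dy\le C\|\delta_\theta\|_\infty^{2-\eta}\Big\{\int\bar\delta(z)\exp(2\Lambda_1|z\cdot d_\theta|^p/\eta)\,dz\Big\}^\eta.$$

The last integral is at most

$$\varepsilon N^CE\exp\{2\Lambda_1(3L\cos\theta+|Z'|+C)^p/\eta\}\le\varepsilon N^C\exp\{C_1(L\cos\theta)^p/\eta\},$$

by (5.10). Combining this with (5.19), and using $2-\eta\ge2(1-\eta)^{r+1}$, we find that

$$\chi^2_\theta\le\varepsilon^2e^{o(H)-(2-\eta)(H-Q_x)_+}\le\varepsilon^2\exp\{o(H)-2(1-\eta)^{r+1}H+(1-\eta)\nu|x|^r\}.$$

By (5.1) and the choice of $\varepsilon$, $nE\chi^2_\Theta\to0$. The total variation distance between the two laws of the sample therefore tends to 0, and (5.16) gives

$$\log\{n\mathcal R_n(\mathscr F)\}\ge\{2(1-\eta)^{r+2}+o(1)\}\,H(\kappa_2K_n,\kappa_1L_n).$$

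This proves the lower bounds in Theorem 4.1(i) and (ii). Letting $\eta\downarrow0$ and $\kappa_1,\kappa_2\uparrow1$ completes the proof of Theorem 4.2.

**Step 6: *Lower bound when $\omega>1$.*** Put $\Lambda_2=4^p\lambda$, $t_j=(j/\Lambda_2)^{1/p}$ and $l=\lceil2N\rceil$. Define

$$\Pi(a)=\prod_{k_n\le j\le l}\Big\{\frac{\sin(ea/t_j)}{ea/t_j}\Big\}^2,\qquad w=\sum_{k_n\le j\le l}\frac{2e}{t_j}\asymp J_n.$$

The transform of $\Pi$ vanishes for $|u|\ge w$. The $j$th factor is at most $\min\{1,e^{-2}(t_j/a)^2\}$, and so

$$\Pi(a)\le C\exp(2k_n-2\Lambda_2|a|^p)\quad(|a|\le t_l),\qquad\int_{|a|>t_l}\Pi\le2t_le^{-2(l-k_n)}\le n^{-2}.$$

Let $\rho_1=\rho_2=\rho$ have density $\Pi$ on $[-t_l,t_l]$ and vanish elsewhere. Its mass is at most $N^C$, and

$$|\tilde\rho(u)|\le n^{-2}\quad(|u|\ge w),\qquad\int e^{\Lambda_2|a|^p}\rho(da)\le Ce^{2k_n}.\tag{5.20}$$

Take $K=2x_nw$. By (4.1), $K^q\asymp k_n$. By (5.10) and (5.20), $\int\bar\delta(z)e^{\lambda|z|^p}dz\le C\varepsilon e^{4k_n}$. Thus (5.14) holds with $\varepsilon=\exp(-C_2k_n)$ if $C_2$ is large. Since $\Pi(0)=1$ and $|\Pi'|\le w$, we have $(h*\rho)(0)\ge N^{-C}$, and so $\delta(z_0)\ge\varepsilon N^{-C}$.

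Suppose that $|\tan\theta|\le x_n$. At each point $(u,v)=td_\theta$, either $|u|\ge w$ or $|v|\le K/2$. In the latter case $|v\pm K|\ge w$. Hence (5.13), (5.15) and (5.20) give $\|\delta_\theta\|_\infty\le N^Cn^{-2}$.

By (2.1), the integral of $|\delta_\theta|$ over $|y|>(2N/\lambda)^{1/p}$ is at most $Mn^{-2}$. Therefore $\int|\delta_\theta|\le N^Cn^{-2}$. The total variation distance between the two laws of the sample is at most

$$N^Cn^{-1}+nP(|X|>x_n)\to0.$$

Now (5.16) gives the lower bound in (iii), and completes the proof of Theorem 4.1.

To verify Remark 4.1, assume without loss that $x_0\ge1$, and choose $\gamma\in(0,1)$ with $\gamma/q>(1-1/p)_+$. Repeat this step with $N^\gamma$ in place of $k_n$, with $x_0$ in place of $x_n$, and with $K=N^{\gamma/q}$. Since $w\le CN^{(1-1/p)_+}\log N$, we have $K\ge2x_0w$, and the bounds on $\delta_\theta$ are unchanged. The term $nP(|X|>x_n)$ is absent, because those responses are ignored. □

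**PROOF OF THEOREM 4.3.**

**Step 1: *Upper bound.*** The characteristic functions in $\mathscr G$ are uniformly Lipschitz, and are bounded by $\varepsilon_0/2$ outside a disc of radius $C\varepsilon_0^{-1/2}$. Rounding their values on a grid of mesh $c\varepsilon_0$ gives $\log\#\mathscr N\le C\varepsilon_0^{-4}$. By (5.2), $\|\Delta\|_X^2\le Cn^{-1/6}$.

Let $x'=\{N/(24\nu)\}^{1/r}$, and let $\mathscr C$ be the cone $|v|\le x'|u|$. By (5.1), $\int_{\mathscr C}|\Delta|^2\le Cn^{-1/12}$. Apply the Cauchy–Schwarz inequality for $|\xi|\le n^{1/48}$, and (2.2) elsewhere. This gives $\int_{\mathscr C}|\Delta|\le n^{-c}$.

For any $m$ times continuously differentiable function $g$ and any $w>0$,

$$\int_{-w}^w|g|\le C\int_w^{2w}|g|+Cw^{m+1}\sup|g^{(m)}|,$$

where $C$ depends only on $m$. For polynomials of degree less than $m$ this follows from equivalence of norms and scaling. The general case then follows by Taylor's theorem.

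Apply the inequality to $\Delta(\cdot,v)$ with $w=|v|/x'$, and integrate over $v$. We obtain

$$\int_{\mathbb R^2\setminus\mathscr C}|\Delta|\le Cn^{-c}+C(x')^{-m-1}\int|v|^{m+1}(1+v^2)^{-(\alpha_0+m)/2}dv.$$

The last integral is finite because $\alpha_0>2$. Hence $\sup|\hat f-f|\le CN^{-(m+1)/r}$.

**Step 2: *Lower bound.*** Now let $h$ be an even Schwartz density with $h(0)>0$ and with $\tilde h$ supported in $[-1,1]$. Then $f_0=h\otimes h$ satisfies (2.2) with some constant $D_0$, and we assume that $D\ge D_0+1$. Put $w=1/x_n$ and $\varepsilon=\kappa w^{m+1}$. Define $f_\pm$ by (5.12), with

$$\bar\delta(a,b)=\varepsilon\,h\{w(a-a_0)\}\,h(b-b_0),\qquad\delta(a,b)=\bar\delta(a,b)\cos\{2(b-b_0)\}.$$

The transforms of $\delta$ and $\bar\delta$ are supported in $[-1,1]\times[-3,3]$. Their derivatives of order at most $m$ are bounded by $C\varepsilon w^{-m-1}=C\kappa$. Also $\int\delta=0$ and $\int\bar\delta\to0$. Hence $f_\pm\in\mathscr G$ if $\kappa$ is small.

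Finally, $\tilde\delta$ vanishes unless $|u|<w$ and $|v|>1$. It therefore vanishes on every line $v=xu$ with $|x|\le x_n$. By (1.1), the two laws of the sample are within $nP(|X|>x_n)\to0$ in total variation. Since $\delta\ge c\varepsilon$ on a fixed neighbourhood of $z_0$, the two-point bound gives $\mathcal R_n(\mathscr G)\ge c\varepsilon^2\asymp N^{-2(m+1)/r}$. □
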